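# On the Pointwise $L_p$ Risk of Nearest Neighbor Regression: Exact Constants and a Logarithmic Gain for Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X,Y)$ take values in $R^d\times R$, with $E|Y|^p<\infty$ for some $p\ge2$, and let $m(x)=E(Y|X=x)$ be Lipschitz. Nothing is assumed about the law $\mu$ of $X$. Wei and Su proved that nearest neighbor estimates with about $n^{2/(d+2)}$ neighbors satisfy $E|m_n(x)-m(x)|^p=O(n^{-p/(d+2)})$ for $\mu$-almost all $x$. We refine this bound to an asymptotic expansion, and show that the normalized bias is square summable over dyadic scales. As a consequence, the ordinary estimate with $n^{2/(d+2)}(\log n)^{d/(d+2)}$ neighbors satisfies, for $\mu$-almost all $x$,
$$E|m_n(x)-m(x)|^p=O\big(n^{-p/(d+2)}(\log n)^{-pd/(2d+4)}\big)$$
outside an $x$-dependent set of $n$ of logarithmic density zero. We find the exact constant. No estimate attains a prescribed faster rate in this sense for every Lipschitz $m$. The exceptional sample sizes cannot be removed. For estimates with this gain, the best $L_p$ rate that can be guaranteed along all $n$ is $(\log\log n/n)^{1/(d+2)}$.

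## 1. Introduction and the main results

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and put $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. Fix any norm on $R^d$. Rank the observations so that $\|X_{R_1}-x\|\le\dots\le\|X_{R_n}-x\|$, with the smaller index first in a tie. A probability vector $(C_{ni})$ defines the nearest neighbor estimate
$$m_n(x)=\sum_{i=1}^nC_{ni}Y_{R_i}.\tag{1}$$

Stone [1] proved the universal consistency of such estimates, and Devroye [2] proved their $L_p$ consistency at almost every point. Györfi [3] studied pointwise rates, and Wei and Su [4] obtained the bound quoted in the abstract. Later work gives faster rates under further assumptions, such as a low-dimensional $\mu$ (Kpotufe [5]) or a smooth density together with a twice differentiable $m$ (Biau and Devroye [6]). See [7] for recent integrated bounds.

For Lipschitz $m$, the rate $n^{-1/(d+2)}$ is minimax [8]. But the theorem of [4] concerns one fixed distribution, and there a minimax rate may be beaten, as Brown, Low and Zhao [9] showed in several models. We determine by how much it can be beaten here, with no assumption on $\mu$.

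We assume throughout:

(i) $E|Y|^p<\infty$ for some $p\ge2$;

(ii) $\limsup_{y\to x}|m(y)-m(x)|/\|y-x\|<\infty$ for $\mu$-almost all $x$.

Condition (ii) is weaker than the Lipschitz condition of [4]. For integers $k=k_n<n$ and a constant $A$, the conditions on the weights are
$$\text{(I)}\quad k\to\infty,\quad k/n\to0,\quad \max_{i\le k}C_{ni}\le A/k;\qquad\qquad\text{(II)}\quad\sum_{i<k}|C_{ni}-C_{n,i+1}|\le A/k.$$
Nonincreasing weights that satisfy (I) also satisfy (II). Put
$$v_n=\Big(\sum_{i\le k}C_{ni}^2\Big)^{1/2},\qquad \tau_n=n\max_{i>k}C_{ni}.$$
Write $\|Z\|_p=(E|Z|^p)^{1/p}$, and let $\gamma_p$ be this norm for a standard normal variable.

**Theorem 1.** *Assume (i) and (ii). The following hold for all $x$ in a set of $\mu$-measure one that does not depend on the weights.*

*(a) Under (I),*
$$\|m_n(x)-m(x)\|_p=\gamma_p\sigma(x)v_n+o(k^{-1/2})+O(\tau_n)+o\big((k/n)^{1/d}\big).\tag{2}$$

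*(b) Under (I) and (II), the last term may be replaced by $O\big(\varepsilon_x(k/n)(k/n)^{1/d}\big)$. The function $\varepsilon_x$ does not depend on the weights, and*
$$\lim_{t\to0}\varepsilon_x(t)=0,\qquad\int_0^1\varepsilon_x(t)^2\,\frac{dt}t<\infty.\tag{3}$$

The weights of [4] satisfy (I) with $k\asymp n^{2/(d+2)}$ and $\tau_n=O(n^{-1/(d+2)})$, so (a) contains the theorem proved there. If $\tau_n=o(n^{-1/(d+2)})$, as for the ordinary $k$-nearest neighbor estimate, (a) gives the exact constant.

The principal new fact is (3), which permits a larger $k$. Put
$$r_n=n^{-\frac1{d+2}}(\log n)^{-\frac d{2d+4}},\qquad w_n=\Big(\frac{\log\log n}n\Big)^{\frac1{d+2}}.$$
The logarithmic density of a set $E$ of integers is the limit of $(\log N)^{-1}\sum_{n\in E,\,n\le N}1/n$. Its lower logarithmic density is the corresponding lower limit.

**Theorem 2.** *Assume (i) and (ii), and let $m_n$ give equal weights to the $k_n=\lceil r_n^{-2}\rceil$ nearest neighbors. For $\mu$-almost all $x$ there is a set $E_x$ with $\sum_{n\in E_x}(n\log n)^{-1}<\infty$, and hence of logarithmic density zero, such that:*

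*(a) $r_n^{-1}\|m_n(x)-m(x)\|_p\to\gamma_p\sigma(x)$ as $n\to\infty$ outside $E_x$.*

*(b) A modification $m_n^*$, which uses only the data, $d$ and $p$, satisfies*
$$\limsup_{n\notin E_x}r_n^{-1}\|m_n^*(x)-m(x)\|_p\le\gamma_p\sigma(x),\qquad\|m_n^*(x)-m(x)\|_p=O(w_n)\ \text{ along all }n.$$

Both rates are optimal among all estimates, even for $L_1$ loss.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$, and let $Y-m(X)$ be standard normal and independent of $X$. Let $\hat m_n(x)$ be any estimates, jointly measurable in $x$ and the sample, and put $\mathcal R_n(m,x)=E|\hat m_n(x)-m(x)|$. Let $0<\delta_n\to0$.*

*(a) There is a Lipschitz $m$ such that, for almost all $x$, the set $\{n:\mathcal R_n(m,x)\le\delta_nr_n\}$ has lower logarithmic density zero.*

*(b) It is impossible that, for every Lipschitz $m$ and almost all $x$, both $\mathcal R_n=O(r_n)$ along a set of logarithmic density one and $\mathcal R_n=O(\delta_nw_n)$ along all $n$.*

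Thus the gain in Theorem 2 holds for most $n$, and cannot hold for all $n$. Nor can one estimate combine it with the rate $n^{-1/(d+2)}$ at every $n$.

For Lebesgue measure, (3) is close to the square function theorems of Dorronsoro [10] and of Alabern, Mateu and Verdera [11]. Our Lemma 2 gives a density-weighted version for an arbitrary measure. It combines Dorronsoro's theorem with a telescoping sum of Hellinger distances, an idea going back to Kakutani [12]. Related square functions for measures appear in Orponen [13]. The estimate $m_n^*$ uses order statistics of subsample estimates, as in the median-of-means method and in [14]. The two-point step in Theorem 3(b) is the constrained risk argument of Brown and Low [15].

## 2. Proof of the theorems

We begin with four lemmas. Below, $c$ denotes positive constants that depend only on $d$, $p$, $A$ and the norm, while $c(x)$ may also depend on $x$ and the distribution. We write $B(x,r)$ for the closed ball, and $\lambda$ or $|\cdot|$ for Lebesgue measure. Rescaling the norm does not change (1), so we assume $B(0,1)\subset[-1/7,1/7]^d$.

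We use the following differentiation theorems [16, §§2.8, 2.9, 3.1.9].

* If $\varphi$ is $\mu$-integrable, then $\mu$-almost every $x$ is a Lebesgue point: the $\mu$-average of $|\varphi-\varphi(x)|$ over $B(x,r)$ tends to $0$ as $r\to0$.
* For $\mu$-almost every $x$, either $\mu(B(x,r))/r^d\to\infty$, or there is $f(x)\in(0,\infty)$ with $|\mu-f(x)\lambda|(B(x,r))=o(r^d)$.
* Under (ii), $m$ is differentiable at $\mu$-almost every point of the second kind (Stepanov's theorem).

In particular, the numbers
$$\theta_j(x)=2^{jd}\mu(B(x,2^{-j-1})),\qquad j\ge0,$$
satisfy $\inf_j\theta_j(x)>0$ for $\mu$-almost all $x$.

**Lemma 1.** *Let $\nu$ be a probability measure on $[0,1)^d$. Put*
$$h_l^2=\sum_P\big(\sqrt{\nu(P)}-\sqrt{|P|}\big)^2,\qquad a=\sum_{l\ge1}2^{-l/2}h_l,$$
*where $P$ runs over the dyadic subcubes of side $2^{-l}$. If $K\subset[0,1)^d$ is a ball, and $\varphi$ is 1-Lipschitz with $|\varphi|\le1$ on the cube, then*
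$$\Big|\int_K\varphi\,d\nu-\int_K\varphi\,d\lambda\Big|\le ca.$$

**Proof.** Let $\nu_l$ spread the mass $\nu(P)$ uniformly over each cube $P$ of level $l$, and let $g_l$ be its density. Then $\nu_0=\lambda$ on the cube, and $h_l=\|\sqrt{g_l}-1\|_{L^2}$.

Let $S_l$ be the union of the level $l$ cubes that meet both $K$ and its complement. Then $|S_l|\le c2^{-l}$, and Minkowski's inequality gives
$$\sqrt{\nu(S_l)}\le c2^{-l/2}+h_l.$$
The function $\varphi1_K$ oscillates by at most $2$ on each cube of $S_l$, and by at most $c2^{-l}$ on every other level $l$ cube. The measures $\nu,\nu_l,\nu_{l+1}$ give the same mass to each level $l$ cube. Hence
$$\Big|\int_K\varphi\,d(\nu-\nu_l)\Big|\le c(2^{-l}+h_l^2).\tag{4}$$
For any union $S$ of level $l$ cubes, the Cauchy–Schwarz inequality gives $\int_S|g_{l+1}-g_l|\le2\sqrt{\nu(S)}\,(h_l+h_{l+1})$. Applying this to $S_l$ and to the whole cube, we get
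$$\Big|\int_K\varphi\,d(\nu_{l+1}-\nu_l)\Big|\le c(2^{-l/2}+h_l)(h_l+h_{l+1}).\tag{5}$$

Let $l_0\ge1$ be the first index with $h_{l_0}>2^{-l_0/2}$. The sum of (5) over $l<l_0-1$ is at most $ca$. If there is no such index, (4) tends to zero and we are done. Otherwise, (4) at $l=l_0-1$ is at most $c2^{-l_0}\le c2^{-l_0/2}h_{l_0}\le ca$. ∎

For a $\mu$-integrable function $g$, define
$$e_j^g(x)=2^j\sup_{2^{-j-1}<r\le2^{-j}}\Big|\frac1{\mu(B(x,r))}\int_{B(x,r)}(g-g(x))\,d\mu\Big|.$$
The definition also makes sense for every Lipschitz $g$.

**Lemma 2.** *Under (i) and (ii), for $\mu$-almost all $x$,*
$$\sum_{j\ge0}\theta_j(x)^{-2/d}\,e_j^m(x)^2<\infty.\tag{6}$$

**Proof.** We first prove (6) for a 1-Lipschitz function $g$ in place of $m$.

We use the $2^d$ shifted dyadic grids whose level $j$ cubes are
$$2^{-j}\big([0,1)^d+z+(-1)^j\omega\big),\qquad z\in Z^d,$$
with one grid for each $\omega\in\{0,1/3\}^d$. By our normalization of the norm, every ball $B(x,2^{-j})$ lies in a level $j$ cube of one of these grids.

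Fix a grid, and let $Q_j(x)$ be its level $j$ cube containing $x$. For a cube $Q$ of level $j$, put
$$\eta=\frac1{2d},\qquad f_Q=\frac{\mu(Q)}{|Q|},\qquad W(Q)=|Q|f_Q^{1-\eta},\qquad\beta(Q)=2^j\Big(\frac1{|Q|}\int_Q|g-\ell_Q|^2d\lambda\Big)^{1/2},$$
where $\ell_Q$ is the best affine approximation to $g$ in $L^2(Q)$. Let $h_l(Q)$ and $a(Q)$ be the quantities of Lemma 1 for $\mu|_Q/\mu(Q)$, rescaled to the unit cube. They are set to zero if $\mu(Q)=0$.

*Step 1: two convergent sums.* Fix a cube $Q^0$ of level $0$. The weighted arithmetic-geometric mean inequality gives $(1-2\eta)u+2\eta\sqrt u\ge u^{1-\eta}$ for $u\ge0$. Equivalently,
$$\eta(\sqrt u-1)^2\le\eta+(1-\eta)u-u^{1-\eta}.$$
Take $u=f_P/f_Q$, and average over the cubes $P\subset Q$ lying $l$ levels below $Q$. The average of $u$ is $1$, so
$$\eta\,W(Q)h_l(Q)^2\le W(Q)-\sum_PW(P).$$
On summing over $Q\subset Q^0$, the right side telescopes to at most $l\,W(Q^0)$. By the Cauchy–Schwarz inequality,
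$$\sum_{Q\subset Q^0}W(Q)a(Q)^2\le c\sum_l2^{-l/2}\,l\,W(Q^0)<\infty.\tag{7}$$

Dorronsoro's theorem [10], in its standard Carleson form, states that $\sum_{P\subset Q}|P|\beta(P)^2\le c|Q|$ for every cube $Q$ of the grid. The maximal cubes $Q\subset Q^0$ with $f_Q>s$ have total volume at most $\min(1,1/s)$. Therefore
$$\begin{aligned}\sum_{Q\subset Q^0}W(Q)\beta(Q)^2&=(1-\eta)\int_0^\infty s^{-\eta}\sum_{Q\subset Q^0,\ f_Q>s}|Q|\beta(Q)^2\,ds\\&\le c\int_0^\infty s^{-\eta}\min(1,1/s)\,ds<\infty.\end{aligned}\tag{8}$$

*Step 2: pointwise sums.* Split a level $j$ cube $Q$ into a bounded number of cubes $P$ of diameter less than $2^{-j-1}$. On $P$ we have $\theta_j\ge\mu(P)/|Q|$. Hence
$$\int_Q\theta_j^{-\eta}d\mu\le\sum_P\mu(P)^{1-\eta}|Q|^\eta\le cW(Q).$$
By (7) and (8), the series $\sum_j\theta_j^{-\eta}\{a(Q_j(x))^2+\beta(Q_j(x))^2\}$ converges for $\mu$-almost all $x$.

Put $b_j(x)=\sum_{l\ge0}2^{-l}\beta(Q_{j+l}(x))$. We have $b_j^2\le2\sum_l2^{-l}\beta(Q_{j+l})^2$. Also $\theta_{j+l}\le2^{ld}\theta_j$, so $\theta_j^{-\eta}\le2^{l/2}\theta_{j+l}^{-\eta}$. It follows that
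$$\sum_j\theta_j(x)^{-\eta}\{a(Q_j(x))^2+b_j(x)^2\}<\infty\quad\text{for $\mu$-almost all }x.\tag{9}$$

*Step 3: balls.* Suppose that $B(x,2^{-j})\subset Q=Q_j(x)$, and let $K=B(x,r)$ with $2^{-j-1}<r\le2^{-j}$.

If $P$ is a child of a level $l$ cube $P'$, equivalence of norms on affine functions gives
$$\sup_P|\ell_P-\ell_{P'}|\le c2^{-l}\{\beta(P)+\beta(P')\}.$$
Since $\ell_{Q_l(x)}(x)\to g(x)$, we get $|g(x)-\ell_Q(x)|\le c2^{-j}b_j(x)$. By symmetry, $\ell_Q-\ell_Q(x)$ has Lebesgue integral zero over $K$. Thus
$$\Big|\int_K(g-g(x))\,d\lambda\Big|\le c2^{-j}|Q|\,b_j(x).$$
Lemma 1, applied to a constant multiple of $2^j(g-g(x))$ and then to the function $1$, gives
$$\frac{2^j}{\mu(Q)}\Big|\int_K(g-g(x))\,d\mu\Big|\le c\{a(Q)+b_j(x)\},\qquad\frac{\mu(K)}{\mu(Q)}\ge c_0-c_1a(Q),$$
where $c_0,c_1>0$ depend only on $d$ and the norm.

If $c_1a(Q)\le c_0/2$, these inequalities give
$$e_j^g(x)\le c\{a(Q)+b_j(x)\}.$$
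Otherwise the same bound follows from $e_j^g\le1$. Now add (9) over the $2^d$ grids. Since $\inf_j\theta_j(x)>0$, we have $\theta_j^{-2/d}\le c(x)\theta_j^{-\eta}$, and (6) follows for $g$.

*Step 4: condition (ii).* For each integer $L$, consider the set of $x$ such that $|m(y)-m(x)|\le L\|y-x\|$ whenever $\|y-x\|<1/L$. These sets are closed, and they cover $\mu$-almost all points. Cover the $L$th set by countably many closed subsets $\Gamma$ of diameter less than $1/L$.

The restriction $m|_\Gamma$ has an $L$-Lipschitz extension $g$ to $R^d$. Near $\Gamma$ we have $|m-g|\le2Lg_1$, where $g_1=\mathrm{dist}(\cdot,\Gamma)$. The function $g_1$ is nonnegative and Lipschitz, and it vanishes on $\Gamma$. So for $x\in\Gamma$ and large $j$,
$$e_j^m(x)\le e_j^g(x)+2Le_j^{g_1}(x).$$
The case already proved applies to both $g$ and $g_1$. ∎

We now pass from radii to masses by the usual randomized probability transform. Fix $x$ in the support of $\mu$, and put
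$$D=\|X-x\|,\qquad F(r)=\mu(B(x,r)),\qquad\rho(t)=\inf\{r\ge0:F(r)\ge t\}.$$
With $V$ uniform on $(0,1)$ and independent of $(X,Y)$, let
$$U=F(D-)+V\{F(D)-F(D-)\}.$$
Then $U$ is uniform, $D=\rho(U)$ almost surely, and conditioning $(X,Y)$ on $U$ is the same as conditioning on $D$. The law of $X$ given $U\le s$ is a mixture of the normalized restrictions of $\mu$ to the open and closed balls of radius $\rho(s)$. Define
$$q(u)=E\{m(X)-m(x)\mid U=u\}.$$

**Lemma 3.** *Under (i) and (ii), for $\mu$-almost all $x$:*

*(a) $E\{|q(U)|\mid U\le s\}=o(s^{1/d})$ as $s\to0$.*

*(b) There is a function $\varepsilon_x$ satisfying (3) such that, for all $s,t\in(0,1]$,*
$$|E\{q(U)\mid U\le s\}|\le\varepsilon_x(t)\,t^{1/d}(1+s/t)^2,\qquad\varepsilon_x(s)\le\max(s/t,t/s)^{1/d}\varepsilon_x(t).\tag{10}$$

**Proof.** (a) If $F(r)/r^d\to\infty$, then $\rho(s)=o(s^{1/d})$, and (ii) gives the claim.

Otherwise we may assume that $m$ is differentiable at $x$ and that $|\mu-f(x)\lambda|(B(x,r))=o(r^d)$. Write $|q(U)|=\chi(D)q(U)$, where $\chi$ is a Borel function with values $\pm1$. For $r=\rho(s)=O(s^{1/d})$,
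$$E\{|q(U)|;\,U\le s\}\le\int_{B(x,r)}\chi(\|y-x\|)\{m(y)-m(x)\}\,\mu(dy).$$
Replace $m(y)-m(x)$ by its linear part, and $\mu$ by $f(x)\lambda$. This changes the integral by $o(r^{d+1})$, and the new integral vanishes by symmetry.

(b) Put
$$z(s)=s^{-1/d}|E\{q(U)\mid U\le s\}|,\qquad z_i=\sup_{2^{-i-1}<s\le2^{-i}}z(s)<\infty.$$
If $\rho(s)=0$, then $z(s)=0$. If $2^{-j-1}<\rho(s)\le2^{-j}$, then $s>2^{-jd}\theta_j$ and $z(s)\le s^{-1/d}2^{-j}e_j^m$. Here the open ball is treated as an increasing limit of closed balls. Choose $i_0$ with $\rho(2^{-i_0})\le1$. By Lemma 2,
$$\sum_{i\ge i_0}z_i^2\le\sum_j4^{-j}(e_j^m)^2\sum_{i:\,2^i\le2^{jd}/\theta_j}2^{2(i+1)/d}\le c\sum_j\theta_j^{-2/d}(e_j^m)^2<\infty.$$
Define $\varepsilon_x(t)=\sup_{0<s\le1}z(s)\min(s/t,t/s)^{1/d}$. Both inequalities in (10) follow directly from this definition. Finally,
$$\varepsilon_x(t)^2\le c\sum_iz_i^2\min(2^it,2^{-i}/t)^{2/d},$$
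which gives (3). ∎

Attach independent variables $V_i$, and the corresponding $U_i$, to the observations. Let $(X_{(i)},Y_{(i)},U_{(i)})$ be the sample arranged by increasing $U_i$. Given all $(D_i,V_i)$, the pairs $(X_i,Y_i)$ are independent, with laws depending only on $D_i$. So the sequence $(X_{(i)},Y_{(i)})$ has the same law as $(X_{R_i},Y_{R_i})$, and we may use it in (1).

We use three standard facts about this arrangement.

* Given all the $U_{(i)}$, the pairs $(X_{(i)},Y_{(i)})$ are independent, and the $i$th has the law of $(X,Y)$ given $U=U_{(i)}$.
* Given $U_{(l+1)}=s$, the first $l$ triples form, up to order, an independent sample from the law of $(X,Y,U)$ given $U\le s$.
* The variable $U_{(k+1)}$ has a beta law, and every moment of $nU_{(k+1)}/k$ is bounded.

Suppose that $\psi(X,Y)$ is integrable and that $x$ is a Lebesgue point of $\varphi=E\{\psi\mid X=\cdot\}$. The function $s\mapsto E\{|\varphi(X)-\varphi(x)|\mid U\le s\}$ is bounded and tends to $0$ as $s\to0$. Conditioning on $U_{(k+1)}$ therefore gives, under (I),
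$$E\,\frac1k\sum_{i\le k}|\varphi(X_{(i)})-\varphi(x)|\to0,\qquad E\,\frac1k\sum_{i\le k}\psi(X_{(i)},Y_{(i)})\to\varphi(x).\tag{11}$$
We also use the Marcinkiewicz–Zygmund inequality: for independent centered $\zeta_i$ and $p\ge2$,
$$E\Big|\sum_{i\le l}\zeta_i\Big|^p\le c\,l^{p/2-1}\sum_{i\le l}E|\zeta_i|^p.\tag{12}$$

**Lemma 4.** *Assume (i). For $\mu$-almost all $x$ and all weights satisfying (I), the variables*
$$Z_n=\sqrt k\sum_{i\le k}C_{ni}\{Y_{(i)}-E(Y_{(i)}|U_{(i)})\}$$
*satisfy $\|Z_n\|_p-\gamma_p\sigma(x)\sqrt k\,v_n\to0$. If $\sqrt k\,v_n\to v$, then $Z_n$ converges in law to $N(0,v^2\sigma^2(x))$.*

**Proof.** Since $\sqrt k\,v_n\le A$, we may pass to a subsequence and assume $\sqrt k\,v_n\to v$. For an integer $M$, let $Y^M=\max(-M,\min(Y,M))$. Define $Z_n^M$ and $\sigma_M$ with $Y^M$ in place of $Y$. Apply (12) conditionally on the $U_{(i)}$, and then (11). This gives
$$\limsup_nE|Z_n-Z_n^M|^p\le c\,E\{|Y-Y^M|^p\mid X=x\}.\tag{13}$$
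For $\mu$-almost all $x$, the right side tends to $0$ and $\sigma_M(x)\to\sigma(x)$ as $M\to\infty$.

Let $\varphi_1$ and $\varphi_2$ be the first two conditional moments of $Y^M$ given $X$. Then
$$|\mathrm{Var}(Y^M|U)-\sigma_M^2(x)|\le E\big\{|\varphi_2(X)-\varphi_2(x)|+2M|\varphi_1(X)-\varphi_1(x)|\ \big|\ U\big\}.$$
By (11), the conditional variance of $Z_n^M$ tends in $L_1$ to $v^2\sigma_M^2(x)$. Its conditionally independent summands are bounded by $2AM/\sqrt k$. Lindeberg's theorem gives $Z_n^M\to N(0,v^2\sigma_M^2(x))$ in law. By (12), all moments of $Z_n^M$ are bounded, so the $L_p$ norms converge as well.

Now let $M\to\infty$ and use (13). Only countably many Lebesgue point conditions were needed, and none depends on the weights. ∎

**Proof of Theorem 1.** Write
$$m_n(x)-m(x)=k^{-1/2}Z_n+B_n+\sum_{i>k}C_{ni}\{Y_{(i)}-m(x)\},\qquad B_n=\sum_{i\le k}C_{ni}q(U_{(i)}).\tag{14}$$
The last sum in the first identity has $L_p$ norm at most $\tau_n\|Y-m(x)\|_p$. In view of Lemma 4, it remains to bound $B_n$.

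The function
$$\Omega(s)=\sup_{s'\le s}E\{|m(X)-m(x)|^p\mid U\le s'\}$$
is nondecreasing and bounded, and it tends to $0$ as $s\to0$. Let $\psi$ be either $q$ or $|q|$, and put $\Psi(s)=E\{\psi(U)\mid U\le s\}$. Condition on $U_{(l+1)}$ and apply (12). Uniformly in $l\le k$,
$$\begin{aligned}\Big\|\sum_{i\le l}\psi(U_{(i)})\Big\|_p&\le l\,\|\Psi(U_{(l+1)})\|_p+c\sqrt k\,\{E\,\Omega(U_{(k+1)})\}^{1/p}\\&\le k\,\|\Psi(U_{(l+1)})\|_p+o(\sqrt k).\end{aligned}\tag{15}$$

For (a), take $\psi=|q|$ and $l=k$. By Lemma 3(a), $s^{-1/d}\Psi(s)$ is bounded and tends to $0$ as $s\to0$. Hölder's inequality gives $\|\Psi(U_{(k+1)})\|_p=o((k/n)^{1/d})$. Since $|B_n|\le(A/k)\sum_{i\le k}|q(U_{(i)})|$, we obtain
$$\|B_n\|_p=o((k/n)^{1/d})+o(k^{-1/2}).\tag{16}$$

For (b), take $\psi=q$ and $t=k/n$. By (10) and $U_{(l+1)}\le U_{(k+1)}$, we have $\|\Psi(U_{(l+1)})\|_p\le c\,\varepsilon_x(t)t^{1/d}$ for all $l\le k$. Summation by parts expresses $B_n$ as a linear combination of the sums $\sum_{i\le l}q(U_{(i)})$, $l\le k$. By (I) and (II), the absolute values of the coefficients total at most $2A/k$. So (15) gives
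$$\|B_n\|_p\le c\,\varepsilon_x(t)t^{1/d}+o(k^{-1/2}).\qquad∎$$

**Proof of Theorem 2.** (a) Put $t_n=k_n/n\sim(\log n/n)^{d/(d+2)}$. Then $\sqrt{k_n}\,t_n^{1/d}\sim\sqrt{\log n}$, and Theorem 1(b) gives
$$r_n^{-1}\|m_n(x)-m(x)\|_p=\gamma_p\sigma(x)+o(1)+O\big(\varepsilon_x(t_n)\sqrt{\log n}\big).\tag{17}$$
Substitute $t=(\log y/y)^{d/(d+2)}$ in (3), noting that $|dt/t|\asymp dy/y$ for $y\ge3$. With the second inequality in (10), this yields
$$\sum_n\varepsilon_x(t_n)^2/n<\infty.$$
Choose $\kappa_n\uparrow\infty$ so slowly that $\sum_n\kappa_n\varepsilon_x(t_n)^2/n<\infty$, and set
$$E_x=\{n:\kappa_n\varepsilon_x(t_n)^2\log n>1\}.$$
Then $\sum_{n\in E_x}(n\log n)^{-1}<\infty$. By Kronecker's lemma, $E_x$ has logarithmic density zero. Outside $E_x$, the last term of (17) tends to zero.

(b) For large $n$, let $N=4\lceil8p\log\log n\rceil$, and form $N$ disjoint subsamples of size $n'=\lfloor n/N\rfloor$. On each of them, compute the equally weighted estimate with $\lceil(n')^{2/(d+2)}\rceil$ neighbors. Call the results $T_1,\dots,T_N$, with order statistics $T_{(l)}$. Define $m_n^*(x)$ as the point nearest to $m_n(x)$ in the interval
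$$I_n=[\,T_{(N/4)}-w_n,\ T_{(3N/4+1)}+w_n\,].$$

Theorem 1(a) gives $\|T_1-m(x)\|_p=O(w_n)$, and this norm is $o(w_n)$ if $\sigma(x)=0$. If $\sigma(x)>0$, then (14), (16) and Lemma 4 show that $T_1-m(x)$, after scaling, has a nondegenerate centered normal limit. In either case, each of the events $T_1>m(x)+w_n$ and $T_1<m(x)-w_n$ has probability at most $1/2+o(1)$.

If $m(x)\notin I_n$, one of these events occurs for at least $3N/4$ of the subsamples. By Hoeffding's inequality, for large $n$,
$$P\{m(x)\notin I_n\}\le2e^{-N/16}\le2(\log n)^{-2p}.\tag{18}$$

Let $\Delta$ be the largest distance from $m(x)$ to a point of $I_n$. If $\Delta>w_n+s$, then at least $N/4$ of the variables $|T_l-m(x)|$ exceed $s$. Chebyshev's inequality and a union bound give
$$P\{\Delta>w_n+s\}\le(c(x)w_n/s)^{N/2}.$$
Hence $\|\Delta\|_{2p}=O(w_n)$. Since $|m_n^*(x)-m(x)|\le\Delta$, the bound along all $n$ follows.

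Projection onto an interval containing $m(x)$ does not increase the distance to $m(x)$. Thus (18) and the Cauchy–Schwarz inequality give
$$\|m_n^*(x)-m(x)\|_p\le\|m_n(x)-m(x)\|_p+O(w_n/\log n).$$
The last term is $o(r_n)$, so (a) completes the proof. ∎

**Proof of Theorem 3.** We use the ordinary dyadic cubes of $[0,1)^d$. Let $\psi(y)=\prod_{a=1}^d\sin^2(\pi y_a)$ on the unit cube, and $\psi=0$ elsewhere. For a cube $Q$ of level $j$ with lowest corner $y_Q$, put
$$\psi_Q(y)=2^{-j}\psi(2^j(y-y_Q)).$$
Then $0\le\psi_Q\le2^{-j}$, $|\nabla\psi_Q|\le c$, and $\nabla\psi_Q$ is $c2^j$-Lipschitz.

In both parts we take $m=\sum_{i\ge1}u_i$. The $u_i$ are independent random functions that vanish off the unit cube and are $c2^{-i}$-Lipschitz, so every realization of $m$ is Lipschitz. The function $u_i$ uses levels $1,\dots,J$, where $J=J_i\to\infty$ is chosen large in terms of $i$ and $(\delta_n)$. We let $x$ be uniform and independent of $m$. All estimates below are for large $i$.

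(a) Put $b=4^{-i}J^{-1/2}$, and take independent variables $\xi_Q$, uniform on $[-1,1]$. Let
$$s_0=0,\qquad s_l=b\sum_{1\le\mathrm{level}(Q)\le l}\xi_Q\psi_Q.$$
Call a level $j$ cube $Q$ *admissible* if, for every $1\le l\le j$, we have $|\nabla s_{l-1}|\le2^{-i}$ throughout the level $l$ cube containing $Q$. Define
$$u_i=b\sum_{Q\text{ admissible}}\xi_Q\psi_Q.$$
The admissible cubes containing a point $y$ are those of levels $1,\dots,j(y)$, for some $j(y)$. Therefore $|\nabla u_i(y)|=|\nabla s_{j(y)}(y)|\le2^{-i}+cb$.

On a level $l$ cube, $\nabla s_{l-1}$ oscillates by at most $cb$. So $u_i(x)=s_J(x)$ whenever $\max_l|\nabla s_l(x)|\le2^{-i}-cb$. Given $x$, the sequence $\nabla s_l(x)$ has independent centered increments. Kolmogorov's maximal inequality gives
$$P\{u_i(x)\ne s_J(x)\}\le c\,4^iJb^2=c4^{-i}.\tag{19}$$

Let $2^{J/i}\le n\le2^J$. Choose $J$ so large that $n>J$ and $\delta_n\le8^{-i}$ for all such $n$. Let $j$ be the least integer with $n2^{-j(d+2)}\le J$. Then $1\le j\le J$. Since $J\le i\log_2n$,
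$$b2^{-j}\ge\tfrac12\,4^{-i}J^{-1/2}(J/n)^{1/(d+2)}\ge c\,4^{-i}i^{-1/2}r_n.\tag{20}$$

Let $Q$ be the level $j$ cube containing $x$. Condition on $x$ and on all coefficients except $\xi_Q$. Setting $\xi_Q$ to zero changes $m$ only on $Q$, and by at most $cb2^{-j}$, even when the admissibility of smaller cubes changes. The Kullback–Leibler divergence between the two laws of the sample is thus at most
$$c\,nb^22^{-j(d+2)}\le c16^{-i}.$$
By Pinsker's inequality, their total variation distance is at most $c4^{-i}$.

The number $\tilde m=m(x)-u_i(x)+s_J(x)$ is an affine function of $\xi_Q$, with slope $b\psi_Q(x)$. If the sample is drawn with $\xi_Q$ set to zero, then $\hat m_n(x)$ is conditionally independent of $\xi_Q$. It then lies within $2\delta_nr_n$ of $\tilde m$ with conditional probability at most $2\delta_nr_n/(b\psi_Q(x))$.

Now $2^j\psi_Q(x)$ has the law of $\psi(x)$, which is positive almost surely. Combining these facts with (19) and (20), we get
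$$P\{|\hat m_n(x)-m(x)|\le2\delta_nr_n\}\le\pi_i:=c4^{-i}+E\min\{1,\,c2^{-i}i^{1/2}/\psi(x)\},$$
and $\pi_i\to0$. Markov's inequality, applied given $(m,x)$, yields $P\{\mathcal R_n\le\delta_nr_n\}\le2\pi_i$. Consequently,
$$E\Big[\frac1{\log2^J}\sum_{3\le n\le2^J}\frac{1\{\mathcal R_n\le\delta_nr_n\}}n\Big]\le\frac1i+2\pi_i+o(1)\to0.$$
By Fatou's lemma, the lower logarithmic density is zero for almost all $(m,x)$. Fubini's theorem provides the required $m$.

(b) Suppose that both properties hold for every Lipschitz $m$ and almost all $x$. This time take independent $\xi_Q\in\{0,1\}$ with $P(\xi_Q=1)=1/J$. Let $u_i=2^{-i}\sum\psi_Q$, where the sum is over the maximal cubes with $\xi_Q=1$. These cubes are disjoint, so $u_i$ is $c2^{-i}$-Lipschitz.

Put $t=2^{-d-3}(\log J)/14$. For $J/2<j\le J$, let
$$\mathcal N_j=\{n:\ t2^{j(d+2)}\le n<t2^{(j+1)(d+2)}\}.$$
For $n\in\mathcal N_j$ we have
$$\log n\asymp J,\qquad w_n\asymp2^{-j},\qquad r_n\le c2^{-j}J^{-1/6}.$$
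Choose $J$ so large that $\delta_n\le4^{-i}$ on all these sets, and that $2^{i+d+1}J^{-1/14}\le1/4$.

Call $n\in\mathcal N_j$ *good* if $\mathcal R_n(m,x)\le2^{-j}J^{-1/7}$. The sets $\mathcal N_j$ are disjoint, each has $\sum_{n\in\mathcal N_j}1/n\ge c$, and all lie below $e^{cJ}$. By the first property, almost surely only $o(J)$ of them contain no good $n$. By bounded convergence, the expected number of such sets is also $o(J)$.

Let $G_j$ be the event that the following three conditions hold:

* all $J$ cubes containing $x$ have $\xi_Q=0$ in the construction of $u_i$;
* $x$ lies in the concentric half-size cube of its level $j$ cube;
* $\mathcal N_j$ contains a good $n$.

The first two conditions together have probability $(1-1/J)^J2^{-d}\ge2^{-d-2}$. Hence
$$\sum_{J/2<j\le J}P(G_j)\ge cJ.\tag{21}$$

Take a configuration in $G_j$ and a good $n\in\mathcal N_j$. Let $Q$ be the level $j$ cube containing $x$. Switch $\xi_Q$ to $1$, and call the resulting function $m'$. Then $m'-m$ vanishes off $Q$, $|m'-m|\le2^{-j}$, and
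$$h:=m'(x)-m(x)=2^{-i}\psi_Q(x)\ge2^{-i-j-d}.$$
The likelihood ratio of the sample under $m'$ to that under $m$ has second moment
$$\Big(\int_{[0,1]^d}e^{(m'-m)^2}d\lambda\Big)^n\le\exp\{2n2^{-j(d+2)}\}\le J^{1/14}.$$
Under $m$, the event $\{|\hat m_n(x)-m(x)|\ge h/2\}$ has probability at most $2^{i+d+1}J^{-1/7}$. By the Cauchy–Schwarz inequality, its probability under $m'$ is at most $1/2$. Therefore
$$\mathcal R_n(m',x)\ge h/4\ge c2^{-i}w_n\ge i\,\delta_nw_n.$$

The switch maps $G_j$ onto an event of probability $P(G_j)/(J-1)$. These events are disjoint for different $j$, because on the $j$th one the level $j$ cube is the only cube containing $x$ with $\xi_Q=1$. By (21), for every large $i$,
$$P\{\mathcal R_n\ge i\,\delta_nw_n\ \text{ for some }n\ge2^{J_i}\}\ge c.$$
The second property says that $\limsup_n\mathcal R_n/(\delta_nw_n)<\infty$ almost surely, so this probability tends to zero as $i\to\infty$. This contradiction proves (b). ∎
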